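\documentclass[onecolumn,pre,notitlepage]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Lc}{\bar L}
\newcommand{\e}{\mathrm{e}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\atanh}{atanh}

\begin{document}
\title{Belief propagation from a small random start detects two sparse communities\\ but forms domain walls in time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Belief propagation (BP) is believed to find the communities of a sparse stochastic block model, static or dynamic, by amplifying a random perturbation of its uninformative fixed point. We analyze this process rigorously at constant average degree. We take two equal assortative groups, known parameters, parallel updates, and a Gaussian perturbation of size $n^{-b}$ with $b>1/2$. We determine the limiting law of the beliefs within any bounded number of iterations of the moment, after $\Theta(\log n)$ iterations, when they reach order one. Everywhere above the detectability threshold of Ghasemian \emph{et al.}, BP then beats chance in snapshots away from the ends of the history. However, it exchanges the names of the groups at the zeros of a Gaussian process whose correlation length is of order $\sqrt{\log n}$. Its overlap with a history of $T\gg\sqrt{\log n}$ snapshots therefore tends to zero. Within a snapshot, its estimates approach the Bayes-optimal ones as further iterations are added, in two regimes: near the threshold, and at any fixed signal-to-noise ratio above the static threshold when the degree is a large constant and persistence is weak. The detection and optimality results include the static block model.
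\end{abstract}

\maketitle

Much of what we believe about community detection in sparse networks comes from one algorithm. Belief propagation has a fixed point that says nothing about the communities. Decelle \emph{et al.}~\cite{decelle} predicted that when this fixed point is unstable, a random perturbation grows until the messages give the true posterior. Ghasemian, Zhang, Clauset, Moore and Peel~\cite{gzcmp} carried this picture to networks whose nodes change groups over time. They located the instability in the limit of many nodes and many snapshots, and argued that BP recovers the evolving communities with optimal accuracy down to that threshold.

For two groups in a static network the threshold is now a theorem~\cite{mns15,massoulie,mns18}, but the proofs use other algorithms. They count walks or linearize BP~\cite{krzakala,blm,abbesandon,stephan}. Optimal accuracy is obtained by starting BP from the output of such a method~\cite{mns16,yu}. Message passing from a random start has been analyzed for a dense Gaussian analogue~\cite{lfw}. For dynamic and multilayer networks there are spectral algorithms supported by statistical physics~\cite{dallamico}, limits at diverging degree~\cite{yls}, and sharp thresholds for layers that share a common partition~\cite{ghl}. We know of no earlier proof that nonlinear BP, given no information about the labels, finds communities at constant average degree.

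Here we follow BP from a polynomially small random perturbation into the nonlinear regime, for two equal assortative groups and parallel updates. Part of the predicted picture holds. BP detects the communities of a snapshot everywhere above the threshold, and it does so optimally in the two regimes of Theorem~\ref{thm:opt}. Another part fails. Distant stretches of a long history break the symmetry between the groups independently, so the labeling that emerges consists of domains in time with alternating signs. We find the exact scaling limit of these domains. Reference~\cite{gzcmp} does not fix an update order or an initialization, and our results concern the choices just described.

The domains resemble those formed when a magnet is quenched~\cite{ojk}. The closest rigorous result that we know is for the Allen--Cahn equation, where the same Gaussian process appears~\cite{hlr}. On a random graph the difficulty is that BP needs order $\log n$ iterations, so messages travel around many cycles. We handle the linear part with the trace method of Bordenave, Lelarge and Massouli\'e~\cite{blm}. For the nonlinear part, we show that the messages which become large early are too few to change the outcome. This removes any need for entrywise control of eigenvectors.

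\section{The model and the algorithm}

Each of $n$ nodes has labels $\sigma_i(t)=\pm1$ for $1\le t\le T$. These form independent, stationary, symmetric Markov chains with $\E\,\sigma_i(t)\sigma_i(s)=\eta^{|t-s|}$. The spatiotemporal graph $G$ has vertices $u=(i,t)$, and we write $t(u)=t$. A \emph{temporal} edge joins $(i,t)$ to $(i,t+1)$. Given the labels, distinct vertices at the same time are joined independently by a \emph{spatial} edge with probability
\[
\pi_{uv}=\frac cn\,(1+\lambda\sigma_u\sigma_v).
\]
The parameters $c>0$ and $0<\lambda<1$ are fixed. We consider the \emph{dynamic case}, where $0<\eta<1$ is fixed and $T/\sqrt{\log n}\to\infty$, and the \emph{static case}, where $T=1$ and $\eta=0$. A time $t=t_n$ is \emph{interior} if $\min(t,T-t)/\sqrt{\log n}\to\infty$. In the static case we also call $t=1$ interior.

Give spatial edges the weight $\theta=\lambda$ and temporal edges the weight $\theta=\eta$, and put $\phi_\theta(x)=\atanh(\theta\tanh x)$. A \emph{state} $x$ consists of a message $x_{u\to v}$ on each directed edge and a belief $x_u$ at each vertex, each representing half a log-likelihood ratio. The BP equations of Ref.~\cite{gzcmp}, including the adaptive field for non-edges, are
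\begin{equation}\label{eq:bp}
(\F x)_u=\sum_{w\sim u}\phi_{\theta_{wu}}(x_{w\to u})-\frac{c\lambda}{n}\sum_{w:\,t(w)=t(u)}\tanh x_w,
\qquad
(\F x)_{u\to v}=(\F x)_u-\phi_{\theta_{uv}}(x_{v\to u}).
\end{equation}
For a function $\zeta$ on the vertices, let $J\zeta$ be the state with $x_u=x_{u\to v}=\zeta_u$. We study
\[
x^\tau=\F^\tau x^0,\qquad x^0=\delta J\zeta,\qquad \delta=n^{-b},
\]
where the $\zeta_u$ are independent standard Gaussians, independent of the network, and $b>1/2$ is fixed.

The instability is governed by the largest eigenvalue $\mu$ of
\[
M=\begin{pmatrix}c\lambda^2&2\eta^2\\ c\lambda^2&\eta^2\end{pmatrix}.
\]
With $\xi=\eta^2/\mu$, the eigenvalue equation reads
\begin{equation}\label{eq:mu}
\frac{c\lambda^2}{\mu}\sum_{s\in\mathbb Z}\xi^{|s|}=1 .
\end{equation}
We assume throughout that $\mu>1$. This is the condition $c\lambda^2>(1-\eta^2)/(1+\eta^2)$ of Ref.~\cite{gzcmp}. Let $v=(v_0,v_1)$ and $w=(w_0,w_1)$ be the right and left eigenvectors, with $v_0=1$ and $w\cdot v=1$.

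\section{What belief propagation finds}

Near a vertex, $G$ looks like the following tree. A vertex of type $0$ is the root or is reached by a spatial edge, and it has two temporal children. A vertex of type $1$ is reached by a temporal edge, and it has one. Every vertex also has a Poisson($c$) number of spatial children. Across an edge of weight $\theta$, the product of the labels is an independent sign with mean $\theta$.

For real $a$, let each vertex $z$ at depth $r$ send the message $a\mu^{-r}v_\alpha\sigma_z$, where $\alpha$ is its type. Run BP without the field up to the root, and multiply the root's belief by its label. Lemma~\ref{lem:tree} shows that the result converges as $r\to\infty$ to a random variable $X(a)=-X(-a)$. The next theorem says that a single random amplitude $a$ describes each snapshot. Define
\[
D=\frac{2\xi(1+\xi)}{(1-\xi)(1+2\xi-\xi^2)},
\qquad
A_n(\tau)=\kappa\,\frac{\delta\mu^\tau}{\sqrt n}\times
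\begin{cases}\tau^{-1/4}&\text{(dynamic)},\\ 1&\text{(static)},\end{cases}
\]
where the constant $\kappa=\kappa(c,\lambda,\eta)>0$ is identified in Lemma~\ref{lem:gauss}. Let $\Xi$ be the centered Gaussian process with $\E\,\Xi(u)\Xi(u')=\e^{-(u-u')^2/4}$.

\begin{theorem}\label{thm:main}
Let $\mu>1$ and $b>1/2$. Let $n\to\infty$ along a sequence with $A_n(\tau_n)\to A\in(0,\infty)$. Let $t_1,\dots,t_k$ be interior times with $(t_j-t_1)/\sqrt{D\tau_n}\to u_j\in\mathbb R$; in the static case take $k=1$ and $u_1=0$. Then the $k$ empirical distributions of
\[
\bigl(\sigma_i(t_j)\,x^{\tau_n}_{(i,t_j)}\bigr)_{i\le n}
\]
converge jointly in distribution to the laws of $X(a_j)$, evaluated at the random amplitudes $a_j=A\,\Xi(u_j)$.
\end{theorem}

Let the \emph{escape time} $\tau^*_n$ be the first $\tau\ge1$ with $A_n(\tau)\ge1$, so that $\tau^*_n\sim(b+\frac12)\log n/\log\mu$. After passing to subsequences, the theorem applies to $\tau^*_n+k$ for every fixed integer $k$. Write
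\[
Q_t=\frac1n\sum_i\sigma_i(t)\sgn x^{\tau}_{(i,t)}
\]
for the signed overlap of the BP partition at time $t$. The overlap with the history, maximized over one global exchange of the groups, is $|T^{-1}\sum_tQ_t|$.

\begin{corollary}\label{cor:walls}
Let $\mu>1$, $b>1/2$ and $\tau=\tau^*_n+O(1)$, and let $t,s$ be interior.
\begin{enumerate}
\item In both cases, $\liminf_n\E\,|n^{-1}\sum_i\sigma_i(t)\tanh x^\tau_{(i,t)}|>0$. In the dynamic case also $\liminf_n\E|Q_t|>0$.
\item In the dynamic case, if $|t-s|/\sqrt{D\tau}\to u<\infty$, then
$\Pr(Q_tQ_s<0)\to\pi^{-1}\arccos\e^{-u^2/4}$.
\item In the dynamic case, $T^{-1}\sum_tQ_t\to0$ in probability.
\end{enumerate}
\end{corollary}

The errors in part 2 are caused by the algorithm. For two times separated by a fixed multiple of $\sqrt{\log n}$, the limiting error probability tends to zero as $b$ grows. The data therefore determine the relative sign.

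A simpler obstruction applies to longer runs. Let the $\zeta_u$ be independent and symmetric, of any size, and let $\tau$ be arbitrary. Given the network and labels, $Q_t$ is an odd function of the $\zeta_u$ at times within $\tau$ of $t$. Hence $\E Q_tQ_s=0$ when $|t-s|>2\tau$, and $\E(T^{-1}\sum_tQ_t)^2\le(4\tau+1)/T$. Thus $o(T)$ parallel iterations cannot remove the walls.

Questions about a single snapshot do not depend on the names of the groups. For these we can compare BP with the exact posterior given the entire history.

\begin{theorem}\label{thm:opt}
Let $b>1/2$, and suppose that one of the following holds, for suitable positive functions $\epsilon_0$ and $\theta_0$:
\begin{enumerate}
\item[(a)] $1<\mu<1+\epsilon_0(\lambda,\eta)$;
\item[(b)] $c\lambda^2=\gamma>1$ and $\lambda,\eta<\theta_0(\gamma)$.
\end{enumerate}
For an interior time $t$, put $y_i=\tanh x^{\tau^*_n+k}_{(i,t)}$. Then, in both the static and dynamic cases,
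\[
\lim_{k\to\infty}\limsup_{n\to\infty}\frac1{n^2}\sum_{i,j}\E\Bigl(y_iy_j-\E[\sigma_i(t)\sigma_j(t)\mid G]\Bigr)^2=0 .
\]
\end{theorem}

In the static case, (b) covers every signal-to-noise ratio above the threshold once the degree is a sufficiently large constant.

\section{Belief propagation on the tree}

Multiply each upward message by the label of its sender. BP on the tree becomes
\begin{equation}\label{eq:de}
X=\sum_iU_i,\qquad U_i=s_i\,\phi_{\theta_i}(X_i),
\end{equation}
where $i$ runs over the children and the $s_i$ are independent signs with means $\theta_i$. We use $0\le\theta-\phi_\theta'(x)\le\theta\tanh^2x$, which gives $|\phi_\theta(x)-\theta x|\le\theta x^2$. For a fixed number of independent summands and any $\varepsilon>0$,
\begin{equation}\label{eq:mom}
\E X^2\le\sum_i\E U_i^2+\Bigl(\sum_i|\E U_i|\Bigr)^2,\qquad
\E X^6\le(1+\varepsilon)\sum_i\E U_i^6+C_\varepsilon\Bigl(\sum_i|\E U_i|\Bigr)^6+C_\varepsilon\Bigl(\sum_i\E U_i^2\Bigr)^3 .
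\end{equation}
For the second bound, expand the power, interpolate the sums of moments of orders $3,4,5$ between orders $2$ and $6$, and apply Young's inequality.

\subsection{Leaving the factorized fixed point}

\begin{lemma}\label{lem:tree}
Let $a>0$. Give each vertex $z$ at depth $r$ the input $a\mu^{-r}v_\alpha(1+\varepsilon_z)$, where $\alpha$ is its type, $\varepsilon_z$ depends only on the times of $z$ and its parent, and $|\varepsilon_z|\le\bar\varepsilon$. As $r\to\infty$ and $\bar\varepsilon\to0$, the output at a root of type $\alpha$ converges in $L^2$ to a limit $X_\alpha(a)$, locally uniformly in $a$. Write $X=X_0$. Then:
\begin{enumerate}
\item[(i)] $X_\alpha(a)$ is continuous in $a$, and Eq.~\eqref{eq:de} maps the laws at $a$ to the laws at $\mu a$.
\item[(ii)] $\E X_\alpha(a)=av_\alpha+O(a^2)$ and $\E X_\alpha(a)^6=O(a^6)$.
\item[(iii)] $\E\tanh X(a)>0$. If $\eta>0$, then $X(a)$ has no atoms and $\E\sgn X(a)>0$.
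\end{enumerate}
\end{lemma}

\begin{proof}
Call a variable \emph{tilted} if it stochastically dominates its negative. Equivalently, every odd nondecreasing function of it has nonnegative mean. This property is preserved by $\phi_\theta$, by multiplication by $s_i$, and by independent sums. So all messages are tilted. Since $\phi_\theta(x)$ and $\theta x-\phi_\theta(x)$ are odd and nondecreasing, $0\le\E U_i\le\theta_i^2\,\E X_i$.

Put $e_j=\mu^{j-r}$. At height $j$ above the inputs, it follows that $0\le\E X\le2ae_jv_\alpha$. The leading terms in Eq.~\eqref{eq:mom} grow at rates at most $\mu<\mu^2$ and $(1+\varepsilon)\mu<\mu^6$, so $\E X^2=O(a^2e_j^2)$ and $\E X^6=O(a^6e_j^6)$. Summing the errors $|\E U_i-\theta_i^2\E X_i|\le\theta_i^2\E X_i^2$ over the levels gives
\begin{equation}\label{eq:mean}
\E X=ae_jv_\alpha\bigl(1+O(\bar\varepsilon)\bigr)+O(a^2e_j^2).
\end{equation}

Now compare two recursions on the same tree, started at depths $r$ and $r'\ge r$. Let $\Delta$ be the difference of their messages at height $j$ above depth $r$. Let $d_j$ and $d'_j$ be the maxima, over types, directions and times, of $|\E\Delta|/(e_jv_\alpha)$ and $\|\Delta\|_2/(e_j\sqrt{v_\alpha})$. We have $|\phi_\theta(x)-\phi_\theta(\tilde x)-\theta(x-\tilde x)|\le\theta(x^2+\tilde x^2)|x-\tilde x|$. Cauchy--Schwarz and the first bound in Eq.~\eqref{eq:mom} therefore give
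\[
d_{j+1}\le d_j+Ce_j^2d'_j,\qquad d'_{j+1}\le\mu^{-1/2}d'_j+C(d_j+e_j^2d'_j).
\]
Since $\sum_je_j^2=O(1)$ and $\sum_je_j^2\mu^{-j/2}=O(\mu^{-r/2})$, Gronwall's inequality gives $d'_r=O(d_0+\mu^{-r/2}d'_0)$. Here $d'_0=O(1)$, and $d_0=O(\bar\varepsilon+\mu^{-r})$ by Eq.~\eqref{eq:mean}. This proves convergence, (i) and (ii).

If a tilted variable has positive mean, so does every strictly increasing odd function of it. By (i) and (ii), $\E X_\alpha(a)$ and $\E\tanh X_\alpha(a)$ are therefore positive for all $a>0$. Suppose $\eta>0$. Given any number of children, $\E\sgn X\ge0$. Given no spatial children, $X=U+U'$ for independent copies of a tilted variable that is not symmetric. Then $U$ strictly dominates $-U'$ in law, so $\Pr(U>-U')>\Pr(U<-U')$. Hence $\E\sgn X>0$.

Finally, the root's belief is strictly increasing in each spatial contribution received along its own time line. Infinitely many of these are nonzero, because $\Pr(X(a')\ne0)\ge(\E X(a'))^2/\E X(a')^2$ is bounded below as $a'\to0$. Condition on everything except the edge signs of $N$ nonzero contributions. Each sign is, with probability $1-\lambda$, a fair coin. A level set of the belief is an antichain in these signs, so by Sperner's theorem it has probability $O(N^{-1/2})$. Let $N\to\infty$.
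\end{proof}

\subsection{Reaching the Bayes fixed point}

Now give the true labels as inputs, that is, $X=+\infty$ at depth $r$. By backward martingale convergence the laws tend to a fixed point $X^*_\alpha$ of Eq.~\eqref{eq:de}. These are true posteriors, so $y=\tanh X_\alpha^*$ satisfies the Nishimori identity $\E[y\,\psi(y^2)]=\E[y^2\psi(y^2)]$. In particular $\E y=\E y^2$; call this value $m^*_\alpha$. Since the posterior mean is the best predictor of the label, $m_0^*\ge(\E X(a))^2/\E X(a)^2>0$.

The variables $X(a)$ are not posteriors: for small $a$ they are far less confident than their accuracy warrants. The uniqueness theorem of Ref.~\cite{yu} therefore does not apply to them, and we must show that BP corrects this bias by itself.

\begin{lemma}\label{lem:bayes}
In regimes (a) and (b), for every $a>0$, both $\E\tanh X(a\mu^k)$ and $\E\tanh^2X(a\mu^k)$ tend to $m_0^*$ as $k\to\infty$.
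\end{lemma}

\begin{proof}
Write $m_\alpha=\E\tanh X_\alpha$ and $q_\alpha=\E\tanh^2X_\alpha$. Primes denote one step of Eq.~\eqref{eq:de}. By (i) we may take $a$ as small as we wish. In each regime we show that the orbit eventually stays near the Bayes fixed point, and that the recursion contracts there.

\emph{Differences.} For two sets of input laws, let $\Delta_\alpha$ be the sequence of differences of the moments $\E\tanh^jX_\alpha$, $j\ge1$, with norm $(\sum_j\Delta_{\alpha,j}^2/j)^{1/2}$. This is finite when the $X_\alpha$ are integrable. Replacing the children one at a time gives
\begin{equation}\label{eq:diff}
\Delta'_\alpha=\E\sum_i\mathcal U(h_i)\,\Theta_i\,\Delta_{\alpha(i)} .
\end{equation}
Here $\Theta_i$ multiplies coordinate $j$ by $\theta_i^{2\lceil j/2\rceil}$, and $h_i$ is the sum of the contributions of the other children, each drawn from one of the two sets of laws. The entry $\mathcal U(h)_{kj}$ is the coefficient of $y^j$ in $[(\beta+y)/(1+\beta y)]^k$, where $\beta=\tanh h$. Our norm is dual to the Dirichlet norm of analytic functions on the disk, which is conformally invariant. So $\mathcal U(h)$ is a one-parameter group of isometries. Call $j=1,2$ the low coordinates and the others high. The low block of $\mathcal U(h)$ is
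\begin{equation}\label{eq:low}
(1-\beta^2)\begin{pmatrix}1&-\beta\\2\beta&1-3\beta^2\end{pmatrix}.
\end{equation}
The generator $(1-y^2)\partial_y$ preserves polynomials. Hence each of the two blocks between low and high coordinates equals $h$ times a fixed bounded operator, plus $O(h^2)$.

\emph{Regime (a).} Fix $\lambda,\eta$ and let $\epsilon=\mu-1$ be small. We use a two-moment expansion like that for the Bethe lattice spin glass~\cite{carlson}. With $y_i=\tanh U_i$,
\[
\tanh X=\sum_iy_i-\sum_{i\ne j}y_iy_j^2-2\sum_{i<j<k}y_iy_jy_k+O\Bigl(\bigl(\textstyle\sum_i|y_i|\bigr)^5\Bigr).
\]
Let $\nu=|m|+|q|$ and $\mathcal Q(x,z)_\alpha=\E\sum_{i\ne j}\theta_i^2\theta_j^2x_{\alpha(i)}z_{\alpha(j)}$, the sum being over children of a vertex of type $\alpha$. If $\E X_\alpha^6=O(\nu^3)$, this expansion and its square give
\begin{equation}\label{eq:mq}
m'=Mm-\mathcal Q(m,q)+O(\nu^{5/2}),\qquad q'=Mq+\mathcal Q(m,m)-2\mathcal Q(q,q)+O(\nu^{5/2}).
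\end{equation}
By Eq.~\eqref{eq:mom} and $\lambda,\eta<1$, the vector $\mathsf k$ of sixth moments satisfies
\begin{equation}\label{eq:six}
\mathsf k'\le\gamma_0M\mathsf k+O(\nu^3)
\end{equation}
for a constant $\gamma_0<1$. The second eigenvalue of $M$ has modulus at most $\eta^2$.

Put $\bar m=w\cdot m$, $\bar q=w\cdot q$, $\vartheta=\bar q/\bar m$ and $\Gamma=w\cdot\mathcal Q(v,v)>0$. For a large constant $C_0$, consider the conditions
\[
0<\bar m\le5\epsilon/\Gamma,\qquad\vartheta\le2,\qquad|m-\bar mv|+|q-\bar qv|\le\bar m^{3/2},\qquad\mathsf k\le C_0\bar m^3v .
\]
By (ii) they hold for small $a$, with $\bar m$ and $\vartheta$ arbitrarily small. While they hold, Eq.~\eqref{eq:mq} becomes
\[
\bar m'=\bar m\,[1+\epsilon-\Gamma\vartheta\bar m+O(\bar m^{3/2})],\qquad
\vartheta'=\vartheta+\Gamma\bar m\,[1-\vartheta^2+O(\sqrt\epsilon)].
\]
Since $\bar m'/\bar m=1+O(\epsilon)$, the last three conditions persist, using Eq.~\eqref{eq:six} for the fourth. While $\vartheta\le1/2$, each increment of $\bar m$ is at most $4\epsilon/\Gamma$ times that of $\vartheta$, so $\bar m\le3\epsilon/\Gamma$. Afterwards $\vartheta$ stays above $1/2$, and $\bar m$ decreases whenever it exceeds $3\epsilon/\Gamma$. So the first condition persists too. As $\bar m$ increases below $\epsilon/(4\Gamma)$, its sum along the orbit diverges. Thus eventually $\vartheta=1+O(\sqrt\epsilon)$, and then
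\begin{equation}\label{eq:near}
m,\,q=(\epsilon/\Gamma)\,v+O(\epsilon^{3/2}),\qquad\mathsf k=O(\epsilon^3).
\end{equation}

The Bayes fixed point also satisfies Eq.~\eqref{eq:near}. For two independent posterior contributions, the Nishimori identity gives
\[
\E\tanh(U_1+U_2)=\E\,\frac{y_1^2+y_2^2-2y_1^2y_2^2}{1-y_1^2y_2^2}\le1-(1-\E y_1^2)(1-\E y_2^2),
\]
a form of the subadditivity in Ref.~\cite{ekps}. Iterating over the children yields $m^*_0\le1-\e^{-c\lambda^2m_0^*}+2\eta^2m^*_1$ and $m_1^*\le(Mm^*)_1$. The second inequality gives $m_1^*=O(m_0^*)$. Pairing both with $w$ then gives $m^*=O(\epsilon)$. Equations~\eqref{eq:six} and~\eqref{eq:mq}, with $m=q=m^*\ne0$, now give Eq.~\eqref{eq:near}.

Apply Eq.~\eqref{eq:diff} to the orbit and the fixed point. Let $\Delta_\parallel\in\mathbb R^2$ be the two low coordinates paired with $w$, and let $\Delta_\perp$ be the remainder. By Eqs.~\eqref{eq:low} and~\eqref{eq:near},
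\[
\Delta_\parallel'=\left[I+\epsilon\begin{pmatrix}0&-1\\2&-3\end{pmatrix}+O(\epsilon^{3/2})\right]\Delta_\parallel+O(\epsilon\|\Delta_\perp\|),\qquad
\|\Delta'_\perp\|\le\gamma_1\|\Delta_\perp\|+O(\epsilon\|\Delta_\parallel\|),
\]
with a constant $\gamma_1<1$. Here we used that $\E h_i$ and $\E h_i^2$ are $O(\epsilon)$. We also used that the high coordinates grow at rate at most $\mu\max(\lambda,\eta)^2<1$, in the maximum norm over types weighted by $v$. The displayed matrix has eigenvalues $-1$ and $-2$. Measuring $\Delta_\parallel$ in its eigenbasis, $\|\Delta_\parallel\|+\sqrt\epsilon\,\|\Delta_\perp\|$ contracts by a factor $1-\epsilon/2$.

\emph{Regime (b).} Let $\lambda,\eta\to0$ with $c\lambda^2=\gamma$. By the central limit theorem, uniformly over input laws, one step maps $(m_0,q_0)$ to $\mathcal G(m_0,q_0)+o(1)$, where
\[
\mathcal G(m,q)=(\E\tanh Y,\ \E\tanh^2Y),\qquad Y\sim\mathcal N(\gamma m,\gamma q).
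\]
The function $g(m)=\mathcal G_1(m,m)=\mathcal G_2(m,m)$ is increasing and strictly concave, with $g'(0)=\gamma$~\cite{dam}. Let $\hat m$ be its positive fixed point.

The region $m\ge q$ is invariant. Indeed $\mathcal G_1-\mathcal G_2=\E[\e^{-Y}\tanh Y/\cosh Y]$, and the weight $\e^{-Y}$ moves the Gaussian mean to $\gamma(m-q)\ge0$. In this region $\mathcal G_1\ge g(m)$, because $\partial_q\mathcal G_1=\frac\gamma2\E\tanh''Y\le0$. Comparison with the posterior mean in the Gaussian channel gives $\mathcal G_1^2/\mathcal G_2\le g(m^2/q)$, where $g(\infty)=1$. Along an orbit with $m>0$ and $m\ge q$, we thus have $\liminf m\ge\hat m\ge\limsup m^2/q$ and $m\le m^2/q$. The orbit converges to $(\hat m,\hat m)$.

The Jacobian of $\mathcal G$ there is $\gamma$ times the mean of Eq.~\eqref{eq:low}. One eigenvalue is $g'(\hat m)=\gamma\,\E(1-\beta^2)^2<1$. The other is $\gamma\,\E(1-\beta^2)(1-2\beta^2)$, which is smaller, and is nonnegative by invariance of $m\ge q$. So the fixed point is attracting.

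The constants in (ii) are uniform in this limit, since they depend only on $\mu$, $v$ and moments of $\sum_i\theta_i^2$. For a small fixed $a_0$ and $a\in[a_0,\mu a_0]$, we therefore have $m_0\ge\max(q_0,a_0/2)$. By compactness, the true orbit eventually stays within $o(1)$ of $(\hat m,\hat m)$. The same holds for the Bayes fixed point, since $m^*_0=g(m^*_0)+o(1)$ and $m^*_0$ is bounded below. In Eq.~\eqref{eq:diff}, the low coordinates of type $0$ then act on themselves by the Jacobian plus $o(1)$. All other input coordinates are multiplied by $o(1)$. Giving those coordinates a small fixed weight in the norm yields a contraction.
\end{proof}

\section{Belief propagation on the network}

We now work in the setting of Theorem~\ref{thm:main}, with $\tau=\tau_n$. A belief after $\tau$ iterations depends only on snapshots within distance $\tau$, so we may assume $T=O(\log n)$. Set
\[
\omega=\lceil\log\log n\rceil,\qquad\ell=\omega^6 .
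\]
The letter $K$ denotes a quantity bounded by a fixed power of $\log n$. It may change from line to line, but it does not depend on iteration counts. Note that $K\mu^{-\omega^2/2}\to0$. All estimates hold with probability tending to one, and we assume that all degrees are at most $\log n$. States carry the norm $\|x\|^2=n^{-1}\sum x^2$, summed over all coordinates.

The linearization of Eq.~\eqref{eq:bp} at zero is $L=B-H$. Here $B$ is the weighted non-backtracking operator, which has nonnegative entries, and $H$ is the field term. Let $\Lc$ be obtained from $L$ by replacing the field coefficient $c\lambda/n$ with $\lambda\pi_{uw}$.

A \emph{profile} $f$ consists of numbers $f_0(t)$, $f_+(t)$ for $t<T$, and $f_-(t)$ for $t>1$, with the Euclidean norm. In the state $Sf$, the vertex $u=(i,t)$ sends $\sigma_uf_\pm(t)$ to $(i,t\pm1)$, and its belief and spatial messages equal $\sigma_uf_0(t)$. The profile $Vx$ consists of the averages over $i$ of $\sigma_ux_u$ and of $\sigma_ux_{u\to(i,t\pm1)}$. With $(Zf)_\alpha(t)=c\lambda^2f_0(t)$ we have $L=\Lc+SZV$, and hence
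\begin{equation}\label{eq:duh}
L^k-\Lc^k=\sum_{j<k}\Lc^{k-1-j}SZVL^j=\sum_{j<k}L^jSZV\Lc^{k-1-j}.
\end{equation}
On the tree, mean profiles evolve by
\[
(\M f)_0(t)=c\lambda^2f_0(t)+\eta^2f_+(t-1)+\eta^2f_-(t+1),\qquad
(\M f)_\pm(t)=c\lambda^2f_0(t)+\eta^2f_\pm(t\mp1),
\]
with undefined terms omitted. Put $v_\pm=v_1$ and $w_\pm=w_1/2$. Bounding row and column sums with these vectors gives $\|\M^k\|=O(\mu^k)$.

\subsection{Local averages}

The labeled balls of radius $O(\omega^8)$ about $(i,t)$ and $(j,t)$, $i\ne j$, are within total variation $n^{-1+o(1)}$ of two independent trees, cut at the ends of the history. To see this, fix two trees with $N=n^{o(1)}$ vertices in total, of which $N'$ are explored. After averaging over its labels, each other node avoids those vertices with probability $1-cN'/n+O(N^2/n^2)$. So the graph and tree probabilities differ by a factor $1+O(N^2/n)$.

Chebyshev's inequality now gives the following \emph{local law}. For any $n^{o(1)}$ functions of the ball, each bounded by a fixed power of its size, all averages over $i$ at each time are within $n^{-1/3}$ of their tree expectations.

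The tree expectation of $VB^kS$ is $\M^k$. The averages that occur in $HB^kS$ and $VB^kH$ are odd in the labels, so their expectations vanish. Telescoping $L^k-B^k$ gives, for $k\le2\ell$,
\begin{equation}\label{eq:local}
\|VL^kS-\M^k\|\le n^{-1/4},\qquad\|VL^k-VB^k\|\le n^{-1/4}.
\end{equation}

\subsection{The linearized equations}

\begin{lemma}\label{lem:trace}
For $k\le2\ell$ we have $\|\Lc^k\|\le K\mu^{k/2}$. Consequently $\|\Lc^k\|\le\min(n^{o(1)}\mu^{k/2},K\mu^k)$ for $k\le\tau$.
\end{lemma}

\begin{proof}
Write $\Lc=JP-R$, where $Px$ is the vector of beliefs of $\Lc x$, $(Rx)_{u\to v}=\theta_{uv}x_{v\to u}$ and $(Rx)_u=0$. Then $\|R\|\le1$ and $\|J\|,\|P\|\le K$. Expanding $\Lc^k$ according to the first and last factor $JP$, it suffices to bound the matrices $P\Lc^{k-1}J$ by $K\mu^{k/2}$.

Such a matrix sums over walks of $k$ steps. A step follows an edge, with weight $\theta$, or is a field step, with weight $-\lambda\pi_{uv}$. Two consecutive edge steps may not backtrack. The walks that contain a loop step, or a backtrack involving a field step, have absolute row and column sums at most $K^k/n$. We discard them. What remains is the sum over non-backtracking walks through all possible spatial pairs and temporal edges, with weights $\lambda(\mathbf 1_{u\sim v}-\pi_{uv})$ and $\eta$.

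Project a walk onto the $n$ nodes, keeping its spatial steps and distinguishing edges by their times. The projection is a non-backtracking walk in a multigraph. Call the walk \emph{tangled} if the multigraph it traces has more edges than nodes. There are at most $T(Ck)^k$ patterns of steps and coincidences. Each distinct node contributes a factor $n$, and each distinct edge contributes at most $4c/n$ in absolute mean. So the tangled walks have expected total absolute weight $n^{-1+o(1)}$, and we discard them too. Call the remaining symmetric matrix $F$.

The trace of $F^{2p}$ sums over closed walks made of $2p$ untangled segments. Suppose that their projections together have $N$ nodes and $e$ edges, and put $\chi=e-N+1$. Given the labels, the mean vanishes unless every edge is used at least twice, and then each edge contributes at most $\pi_{uv}$ apart from powers of $\lambda$. Averaging the labels along a spanning tree gives $\E\prod\pi_{uv}\le2^\chi(c/n)^e$.

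The \emph{shape} of the closed walk is its sequence of projections, with node names and times forgotten. We count shapes as in Ref.~\cite{blm}. An untangled segment approaches its cycle, if it has one, winds around it, and leaves. Delete all full turns after the first, and record their position, length and number. The segment now uses each edge at most twice. Call an edge a tree edge if its first use discovers a node; there are $\chi$ other edges. Record each of the at most $2\chi$ steps on other edges by its edge and endpoint. Each intervening stretch follows old tree edges and then new ones, so it is determined by one node and one length. Hence there are at most $(2pk+1)^{2p(8\chi+5)}$ shapes with given $\chi$.

Fix a shape and divide the weight by $\mu^{pk}$. This replaces $\lambda$ and $\eta$ by $\lambda/\sqrt\mu$ and $\sqrt\xi$, both less than one. The walk is determined by the node names, the edge times, and the times at the $2p$ segment ends. Call a node \emph{ordinary} if it has degree two and is not a segment end. It is crossed at least twice, so it contributes at most $\xi^{|t-t'|}$, where $t,t'$ are the times of its edges. Every leaf is a segment end, so at most $4p+2\chi$ nodes are not ordinary. They cut the multigraph into at most $4p+3\chi$ chains. By Eq.~\eqref{eq:mu}, summing over the times in a chain of $j$ edges gives at most
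\[
T\,\Bigl(\frac{c\lambda^2}{n\mu}\sum_s\xi^{|s|}\Bigr)^j=Tn^{-j}.
\]
Therefore
\[
\E\operatorname{tr}F^{2p}\le\mu^{pk}\sum_{\chi\ge0}(2pk+1)^{2p(8\chi+5)}\,T^{6p+3\chi}\,2^\chi\,n^{1-\chi}.
\]
Take $p=\lfloor\log n/(100\omega)\rfloor$. The series has ratio $o(1)$, and $n^{1/(2p)}\le K$. Markov's inequality gives $\|F\|\le K\mu^{k/2}$ except with probability $4^{-p}$, which can be summed over $k\le2\ell$. The last assertion follows by submultiplicativity.
\end{proof}

We will use an elementary bound. If $\|Y^j\|\le Ky^j$ for $j\le p$ and $\|\mathcal E_i\|\le\varepsilon y$, then expanding the product gives
\begin{equation}\label{eq:pert}
\|(Y+\mathcal E_p)\cdots(Y+\mathcal E_1)-Y^p\|\le Ky^p\,[(1+K\varepsilon)^p-1].
\end{equation}

\begin{lemma}\label{lem:lin}
For $k\le\tau$ we have $\|L^k\|\le K\mu^k$. If $k$ is also a positive multiple of $2\ell$, then
\[
\|L^k-L^\ell S\M^{k-2\ell}VB^\ell\|\le K\mu^{k-\ell/2}.
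\]
\end{lemma}

\begin{proof}
Let $k\le2\ell$. The first form of Eq.~\eqref{eq:duh}, with Eq.~\eqref{eq:local} and Lemma~\ref{lem:trace}, gives $\|L^kS\|\le K\mu^k$. The second form then gives $\|L^k\|\le K\mu^k$. Since $\|(VL-\M V)L^jS\|=O(n^{-1/4})$ for $j<2\ell$, it also gives $\|(VL-\M V)L^k\|\le K\mu^{k/2}$. By telescoping,
\[
\|VL^{\ell+j}-\M^jVL^\ell\|\le K\mu^{j+\ell/2}\qquad(j\le\ell).
\]
By Eq.~\eqref{eq:local}, the same bound holds for $VL^j(I-SV)L^\ell$. Apply the first form of Eq.~\eqref{eq:duh}, with $k=\ell$, to $(I-SV)L^\ell$. This gives $\|L^{2\ell}-Y\|\le K\mu^{3\ell/2}$ for $Y=L^\ell SVL^\ell$.

Now $Y^p=L^\ell S(VL^{2\ell}S)^{p-1}VL^\ell$. By Eqs.~\eqref{eq:local} and~\eqref{eq:pert}, this is within $Kn^{-1/4}\mu^{2\ell p}$ of $L^\ell S\M^{2\ell(p-1)}VB^\ell$, and its norm is at most $K\mu^{2\ell p}$. Using Eq.~\eqref{eq:pert} again, with $\varepsilon=K\mu^{-\ell/2}$, proves both claims.
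\end{proof}

\subsection{The nonlinear equations}

A state with small norm may still have some large coordinates. The next lemma shows that, over a block of iterations, their effect grows only at the rate $\sqrt\mu$, while the signal grows at the rate $\mu$.

\begin{lemma}\label{lem:stab}
There is a fixed power $K_0$ of $\log n$ such that, for $1\le k\le\ell$ and every state $z$ with $\|z\|\le K_0^{-k}$, the Jacobian satisfies
\[
\|\nabla\F^k(z)-L^k\|\le K\mu^{k/2}.
\]
\end{lemma}

\begin{proof}
Put $\varrho=K_0^{-k}$. Errors of size $K^k\sqrt\varrho$ are negligible once $K_0$ is large. We have $\nabla\F^k(z)=L\Lambda_{k-1}\cdots L\Lambda_0$. Each $\Lambda_j$ is diagonal, with entries in $[0,1]$ that are at least $1-(\F^jz)^2$ coordinatewise. Also $\|\F^jz\|\le K^j\varrho$. At negligible cost, replace an entry of $\Lambda_j$ by $1$ wherever $|\F^jz|\le\sqrt\varrho$. Call a set of at most $K^k\varrho n$ coordinates \emph{thin}. Each $\Lambda_j-I$ now has thin support, and up to $k$ applications of $B$ or its transpose keep a support thin.

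The matrices $H$ and $B-\Lc$ have dimension at most $Kn$ and entries $O(1/n)$. Restricted to a thin set of rows or columns, they have Frobenius norm at most $K^k\sqrt\varrho$. In
\[
L\Lambda_{k-1}\cdots L\Lambda_0-L^k=\sum_{j<k}L^{k-j}(\Lambda_j-I)L\Lambda_{j-1}\cdots L\Lambda_0
\]
we may therefore replace each $L$ by $B$ at negligible cost, working outward from $\Lambda_j-I$. The result is $B\Lambda_{k-1}\cdots B\Lambda_0-B^k$. Its nonzero columns form a thin set; let $\Pi$ project onto that set. Since $B$ is nonnegative, the result is bounded entrywise in absolute value by $B^k\Pi$. Finally, $B^k\Pi-\Lc^k\Pi$ is negligible by the same replacement argument, and Lemma~\ref{lem:trace} applies.
\end{proof}

Let $\tau_1$ be the largest multiple of $2\ell$ below $\tau-\omega^8$, and set
\[
r=\tau-\tau_1+\ell,\qquad f=\M^{\tau_1-2\ell}VB^\ell x^0 .
\]

\begin{lemma}\label{lem:track}
$\|x^\tau-\F^r(Sf)\|\to0$ in probability.
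\end{lemma}

\begin{proof}
The scale of the signal at iteration $k$ is $a_k=\delta\mu^k/\sqrt n$, and $a_\tau\le K$. Let $z^k=\Lc^kx^0$. Given the network and labels, its coordinates are Gaussian, so Lemma~\ref{lem:trace} gives
\begin{equation}\label{eq:noise}
\|z^k\|_\infty^2\le n^{o(1)}\delta^2\mu^k=n^{1/2-b+o(1)}a_k .
\end{equation}
If an operator $Y$ has rank at most $K$ and is independent of $\zeta$, then $\E_\zeta\|Yx^0\|^2\le K\delta^2\|Y\|^2/n$. By Eq.~\eqref{eq:duh}, $L^k-\Lc^k$ has such a rank. Lemmas~\ref{lem:trace} and~\ref{lem:lin} and Markov's inequality give, for all $k\le\tau$,
\begin{equation}\label{eq:signal}
\|L^kx^0-z^k\|\le Ka_k,\qquad\|Sf\|\le Ka_{\tau_1-\ell},\qquad\|L^{\tau_1}x^0-L^\ell Sf\|\le K\mu^{-\ell/2}a_{\tau_1}.
\end{equation}
In the last bound we dropped $z^{\tau_1}$. This is allowed because $a_{\tau_1}=n^{-o(1)}$, while Eq.~\eqref{eq:noise} makes $z^{\tau_1}$ polynomially small.

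\emph{Up to $\tau_1$.} We use blocks of length $\ell$. Suppose that $\|x^k-L^kx^0\|\le a_k$ at the start of a block. Then $\|x^k-z^k\|\le Ka_k$, and both states have norm at most $K\mu^{-\omega^8}\le K_0^{-\ell}$. Integrating Lemma~\ref{lem:stab} along the segment between them gives
\[
\|\F^\ell x^k-\F^\ell z^k-L^\ell(x^k-z^k)\|\le K\mu^{\ell/2}a_k .
\]
Taylor's theorem and Eq.~\eqref{eq:noise} give $\|\F^\ell z^k-L^\ell z^k\|\le K^\ell\|z^k\|_\infty^2\le a_k$, since $b>1/2$. So $\|x^{k+\ell}-L^\ell x^k\|\le K\mu^{-\ell/2}a_{k+\ell}$. Propagating the errors of all blocks so far by $\|L^j\|\le K\mu^j$ gives $\|x^{k+\ell}-L^{k+\ell}x^0\|\le K\mu^{-\ell/2}a_{k+\ell}$, which closes the induction. Combining this with Eq.~\eqref{eq:signal}, and with Lemma~\ref{lem:stab} between $0$ and $Sf$, we obtain
\[
\|x^{\tau_1}-\F^\ell(Sf)\|\le K\mu^{-\ell/2}a_{\tau_1}.
\]

\emph{While $a_k\le\e^{-\omega^4}$.} We compare the two nonlinear orbits in blocks of length $\omega^2$. In each block, Lemma~\ref{lem:stab} shows that each orbit, and also their difference, is multiplied by a matrix within $K\mu^{\omega^2/2}$ of $L^{\omega^2}$. By Eq.~\eqref{eq:pert}, both orbits stay below $Ka_k\le K_0^{-\omega^2}$ in norm, so the lemma continues to apply. Their difference stays below $K\mu^{-\ell/2}a_k$.

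\emph{The last steps.} Only $O(\omega^4)$ iterations remain, and $\F$ is $K$-Lipschitz. The final difference is at most $\e^{O(\omega^5)}\mu^{-\omega^6/2}$, which tends to zero.
\end{proof}

\subsection{The amplitude as a function of time}

\begin{lemma}\label{lem:gauss}
For a suitable constant $\kappa>0$, the vector $(\mu^rf_0(t_j))_j$ converges in distribution to $(A\,\Xi(u_j))_j$. Moreover $\mu^r|f_\alpha(s)-v_\alpha f_0(t_j)|\to0$ in probability, uniformly over $\alpha$ and $|s-t_j|\le r$.
\end{lemma}

\begin{proof}
Write $f=\M^kg$, where $k=\tau-r-\ell$ and $g=VB^\ell x^0=(\delta/n)\sum_u\zeta_uY_u$. The profile $Y_u=nVB^\ell J\mathbf 1_u$ is a local function. On the tree, each of its entries is a nonnegative combination of the labels at distance $\ell$ from $u$. Given the network and labels, $g$ is Gaussian. By the local law its covariance is $(\delta^2/n)(\Sigma+O(n^{-1/4}))$, where $\Sigma$ is the sum over $t$ of the tree expectations of $Y_uY_u^{\mathsf T}$ with $t(u)=t$.

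Labels on the tree are nonnegatively correlated. So $\Sigma$ has nonnegative entries, bounded by those of the corresponding matrix $\Sigma_\infty$ for an infinite history. The two agree at distance more than $3\ell$ from the ends. The matrix $\Sigma_\infty$ is translation invariant and has range $2\ell$.

On the infinite tree, $\sum_{\alpha,s}w_\alpha Y_u(\alpha,s)$ sums the labels at depth $\ell$, weighted by the product of the $\theta$ along the path. There is a further factor $w_0+w_1$ for type $0$ and $w_0+w_1/2$ for type $1$, and these two numbers are proportional to $v$. After division by $\mu^\ell$, this sum is the Kesten--Stigum martingale~\cite{ks}. It is bounded in $L^2$ by Eq.~\eqref{eq:mom}, and its correlation with the root label is a nonzero constant. So its second moment tends to some $\varsigma^2\in(0,\infty)$, and
\begin{equation}\label{eq:sigma}
\mu^{-2\ell}\sum_{\alpha,\beta,s'}w_\alpha w_\beta\,\Sigma_\infty\bigl((\alpha,s),(\beta,s')\bigr)\to\varsigma^2 .
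\end{equation}
In the static case profiles are scalars, and the lemma follows with $\kappa=\varsigma$. In the dynamic case, Eq.~\eqref{eq:sigma} bounds the row sums, so $\|\Sigma\|=O(\mu^{2\ell})$.

On an infinite history, $\M((\alpha,t),(\beta,s))\,v_\beta/(\mu v_\alpha)$ is the transition matrix of a random walk with three internal states. An excursion from state $0$ back to state $0$ has displacement $s$ and duration $1+|s|$, with probability proportional to $\xi^{|s|}$. The walk is aperiodic, with mean zero and variance per step $\E s^2/\E(1+|s|)=D$. The local limit theorem for finite Markov chains~\cite{nagaev} gives, uniformly in $s$ and $t$,
\begin{equation}\label{eq:llt}
\mu^{-k}\M^k\bigl((\alpha,t),(\beta,s)\bigr)=v_\alpha w_\beta\,\varphi_{Dk}(t-s)+O(1/k),
\end{equation}
where $\varphi_{Dk}$ is the centered normal density of variance $Dk$.

The ends of a finite history kill the walk. From an interior time this has probability $o(1)$, by the maximal inequality. All rows have bounded sum and entries $O(k^{-1/2})$. Hence, for interior $t$, the error in a row of Eq.~\eqref{eq:llt} has Euclidean norm $o(k^{-1/4})$. Since $\ell=o(\sqrt k)$, Eq.~\eqref{eq:sigma} shows that the conditional covariance of $\mu^rf_0(t)$ and $\mu^rf_0(t')$ is
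\[
\frac{\delta^2\mu^{2\tau}}{n}\,\varsigma^2\,\bigl[\varphi_{2Dk}(t-t')+o(k^{-1/2})\bigr].
\]
This proves the first claim, with $\kappa=\varsigma\,(4\pi D)^{-1/4}$.

For the second claim, write $f=\M^{k'}f'$ with $k'=\lfloor\tau^{1/3}\rfloor$. The same bounds show that each coordinate of $\mu^{r+k'}f'$ has conditional variance $O(1)$. The last $k'$ steps cannot reach the ends. By Eq.~\eqref{eq:llt} and Chebyshev's inequality, row $(\alpha,s)$ of $\mu^{-k'}\M^{k'}$ differs from $v_\alpha$ times row $(0,t_j)$ by $O(r\,k'^{-1/3})$ in absolute sum. Summing the expected absolute differences over the $O(r)$ choices of $(\alpha,s)$ gives $O(r^2k'^{-1/3})\to0$.
\end{proof}

\subsection{Proofs of the main results}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\F_0$ be BP without the field. For $j\le r$ and a profile $f$ with entries in $[-1,1]$, each belief in $\F_0^j(Sf)$ is a $K^r$-Lipschitz function of $O(r)$ entries of $f$. A grid of mesh $\e^{-r^2}$ for these entries has $\e^{O(r^3)}=n^{o(1)}$ points. So the local law, for a fixed bounded Lipschitz function of the belief and label, holds uniformly over such profiles with error $K^r\e^{-r^2}$. In particular it holds for our random $f$.

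The tree expectation of the field vanishes, by symmetry under reversal of all labels. Thus $\|\F^r(Sf)-\F_0^r(Sf)\|\le K^{r}\e^{-r^2}\to0$. By Lemma~\ref{lem:track}, the empirical distribution at time $t_j$ is asymptotically the law of the tree recursion of depth $r$ with input profile $f$. The limit $A\,\Xi(u_j)$ is almost surely nonzero. So by Lemma~\ref{lem:gauss}, up to an overall sign, this profile has the form required by Lemma~\ref{lem:tree}, with $a=\mu^r|f_0(t_j)|$ and $\bar\varepsilon\to0$ in probability. The theorem follows.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:walls}]
Pass to a subsequence on which $A_n(\tau)\to A$. By Lemma~\ref{lem:tree}, the function $\E\tanh X(a)$ is odd and positive for $a>0$. In the dynamic case the same holds for $\Phi(a)=\E\sgn X(a)$. As there are no atoms, $(Q_{t_j})_j$ converges in distribution to $(\Phi(A\,\Xi(u_j)))_j$. This gives part 1. Part 2 is the probability that two correlated Gaussians have opposite signs.

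For part 3, cut the history into blocks of length $\lfloor u\sqrt{D\tau}\rfloor$, and discard those within $(T\sqrt\tau)^{1/2}$ of an end. Only a vanishing fraction is discarded. The theorem holds for every sequence of interior times. So, uniformly over the remaining blocks, the mean square of the block average of $Q_t$ tends to
\[
\frac1{u^2}\int_0^u\!\!\int_0^u\E\bigl[\Phi(A\,\Xi(x))\,\Phi(A\,\Xi(y))\bigr]\,dx\,dy .
\]
This tends to zero as $u\to\infty$, because $\Phi$ is bounded and odd and $\Xi$ decorrelates. Averaging over the blocks completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:opt}]
The mean squared error of BP is
\[
\frac1{n^2}\sum_{i,j}\E\bigl(\sigma_i(t)\sigma_j(t)-y_iy_j\bigr)^2
=1-2\,\E\Bigl(\frac1n\sum_i\sigma_i(t)y_i\Bigr)^2+\E\Bigl(\frac1n\sum_iy_i^2\Bigr)^2 .
\]
By Theorem~\ref{thm:main} and Lemma~\ref{lem:bayes}, this tends to $1-(m_0^*)^2$ as $n\to\infty$ and then $k\to\infty$. The convergence is uniform over subsequential limits $A\in[1,\mu]$ of $A_n(\tau_n^*)$, because the densities of $A\,\Xi(0)$ have a common integrable bound.

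No estimator does better. For $i\ne j$, reveal all labels at distance at least $d$ from both $(i,t)$ and $(j,t)$, with $d$ fixed. With high probability the two balls are disjoint trees. The non-edges change the conditional law of their hidden labels by a factor $1+o(1)$, because the average label at each relevant time is $o(1)$. The posterior is thus asymptotically a product of two independent tree posteriors. Letting $d\to\infty$ shows that the minimum mean squared error is at least $1-(m_0^*)^2-o(1)$. By orthogonality of conditional expectation, the quantity in the theorem is the error of BP minus this minimum.
\end{proof}

\section{Conclusions}

For two equal assortative groups at constant degree, we have described how parallel BP leaves its factorized fixed point after a Gaussian perturbation of size $n^{-b}$, $b>1/2$. Each interior snapshot follows the tree recursion, with an amplitude set by a Gaussian process in time. This establishes detection by BP itself everywhere above the predicted threshold. It also establishes optimal estimation within a snapshot near that threshold, or at large degree with weak persistence. The same process shows what the tree calculation leaves out. The choice of names for the groups spreads only by diffusion, and it has spread over about $\sqrt{\log n}$ snapshots when the beliefs reach order one.

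Several questions remain. Our limit law covers a bounded number of iterations around the escape time. We have not proved that BP converges on the finite network, or decided whether the walls eventually move and annihilate. Extending Theorem~\ref{thm:opt} to all parameters requires only extending Lemma~\ref{lem:bayes}, which concerns the tree alone. Perturbations much larger than $n^{-1/2}$ need a new argument, since we expect their noise to saturate before their signal does. Finally, update orders that sweep through time might carry one choice of names across the whole history, and it would be useful to know when they do.

\end{document}
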